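\documentclass[aps,physrev,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}

\usepackage{braket}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal sampling complexity of observable estimation with the cyclic Gate Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Predicting many observables from one set of measurement data is a basic task in quantum information. The auxiliary-correlated tomography of Zhao \textit{et al.} supplies such data with a circuit specified by a Sudoku-like Gate Matrix. Its cyclic solution has the fewest gates in this architecture and uses only $2n-1$ auxiliary bits for $n$ qubits. However, it has been analyzed only for full reconstruction and purity, at a cost exponential in $n$. This study asks how many samples the same circuit needs to predict an arbitrary observable of unit Frobenius norm to precision $\eps$. The answer is $\eps^{-8/3}$, up to logarithmic factors in $1/\eps$. This many samples suffice for every $n$, and no post-processing can do with fewer once $n\ge\eps^{-2/3}$. Ordinary linear inversion needs at least order $\eps^{-4}$ samples for large $n$, and its worst-case second moment is $2^{\Theta(n/\log n)}$. The upper bound rests on a dimension-free Schatten-norm inequality for the probability equations. The lower bound comes from binary polynomials with many divisors.
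\end{abstract}

\maketitle

\section{Introduction}

As quantum processors grow, reconstructing their density matrices becomes impractical, since the dimension $d=2^n$ is exponential in the number of qubits. Often only some expectation values $\Tr(\rho O)$ are needed, and the observables are chosen after the experiment. Classical shadows serve this purpose. With random Clifford measurements, $O(\eps^{-2})$ samples predict any observable of unit Frobenius norm to precision $\eps$~\cite{HKP}.

Several simpler measurements have been proposed. Mutually unbiased bases (MUBs) need only $d+1$ circuits, but their worst-case variance is of order $d$~\cite{ZLZ,WC}. Applying each possible CZ gate independently restores a constant variance~\cite{PTJ,phase}, but takes order $n^2$ random bits. Yang, Chen and Zhu showed that $\Theta(d^2)$ bases are necessary and sufficient for the standard estimator to have constant variance~\cite{YCZ}, using a construction with cubic phases. The variance of a given measurement can also be lowered by optimizing the post-processing~\cite{frames,CMD}, although the optimum is generally found numerically.

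In the auxiliary-correlated quantum state tomography (ACQST) of Zhao \textit{et al.}~\cite{ACQST}, $n_f$ auxiliary bits control a layer of S and CZ gates according to a Gate Matrix. That work gives three general solutions. The solution with $n_f=n$ measures in MUBs. It needs $\Omega(d)$ samples to tell apart two vectors of one basis, because that basis must be drawn. The solution with $n_f=n(n+1)/2$ has independent gates and needs $O(\eps^{-2})$ samples. Between them lies the cyclic solution, with $n_f=2n-1$ and one gate per pair of qubits. The three have the same error bound for reconstruction, but the purity simulations of Ref.~\cite{ACQST} already distinguish them. This raises the question of how well the cyclic solution predicts observables. General bounds leave the whole range from $\eps^{-2}$ to $d\eps^{-2}$ open.

This study shows that the answer is $\eps^{-8/3}$ for large $n$, up to logarithms. The starting point is that the circuit acts as a free Schr\"odinger evolution over the ring of binary polynomials. Over the integers, the moments of this evolution are the subject of Bourgain's discrete restriction problem~\cite{Bourgain}. Its sharp form was recently proved by Deng \textit{et al.}~\cite{DFGGL} and by Li and Yung~\cite{LY}, building on Refs.~\cite{GMW,GLY}. Their method carries over to the circuit, but on its own it leads only to the exponent $4$. Reaching $8/3$ requires an inequality that uses the orthogonality of the eigenvectors of a matrix. Inequalities of this kind were introduced in Ref.~\cite{FLLS} and studied on the circle in Refs.~\cite{Nakamura,HR}. The dimension-free version proved here and the matching lower bound are the main new ingredients.

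Section~\ref{sec:theory} describes the circuit and states the result with two supporting properties. Section~\ref{sec:algorithm} gives the estimation algorithm and proves the upper bound. Section~\ref{sec:optimal} proves the lower bound and treats linear inversion. The two properties are proved in the appendices.

\section{Theoretical Foundation and Circuit} \label{sec:theory}

\subsection{Circuit Structure and Probability Equations}

Number the qubits $0,\dots,n-1$ and the auxiliary bits $0,\dots,2n-2$. After the renaming in Appendix~C of Ref.~\cite{ACQST}, the $(j,k)$ entry of the cyclic Gate Matrix is $j+k$. The circuit draws uniform bits $f_0,\dots,f_{2n-2}$, applies S to qubit $j$ if $f_{2j}=1$, and applies CZ to qubits $j<k$ if $f_{j+k}=1$. It then applies Hadamard gates and reads out $q_0,\dots,q_{n-1}$. Auxiliary qubits give the same statistics. A second setting measures in the computational basis.

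Let $V_n$ be the space of polynomials in $\mathbb F_2[t]$ of degree less than $n$. Identify a basis label with $a=\sum_j a_jt^j\in V_n$, and write $f(m)=\sum_j f_jm_j$ for $m\in V_{2n-1}$. The phase acquired by $\ket a$ is the following function of the outcome $(q,f)$:
\begin{equation}
\phi_a=\mathrm i^{\sum_j f_{2j}a_j}\,(-1)^{\sum_{j<k}f_{j+k}a_ja_k+\sum_j q_ja_j}.
\end{equation}
Since $\mathrm i^x\mathrm i^y=(-1)^{xy}\mathrm i^{x\oplus y}$ for bits $x,y$, we have $\phi_a\phi_b=(-1)^{f(ab)}\phi_{a+b}$. Hence the functions $\chi(k,m)=(-1)^{f(m)}\phi_k$, with $k\in V_n$ and $m\in V_{2n-1}$, satisfy
\begin{equation} \label{eq:rules}
\chi(k,m)\chi(k',m')=\chi(k+k',\,m+m'+kk'),\qquad \phi_{a+k}\bar\phi_a=\chi(k,ka).
\end{equation}

Below, $\E$, $\Pr$ and $\|\cdot\|_{L^p}$ refer to the \emph{uniform} distribution of $(q,f)$. For matrices, $\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_2$ is the Frobenius norm. We write $p'=p/(p-1)$, and $c,C$ denote positive absolute constants.

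The functions $\chi(k,m)$ form an orthonormal basis, since averaging over $q$ separates different $k$ and averaging over $f$ then separates different $m$. For a matrix $A$, define
\begin{equation}
\M A=\sum_{a\ne b}A_{ab}\,\phi_a\bar\phi_b .
\end{equation}
The probability equations of ACQST then read
\begin{equation}
P(q,f)=2^{-(3n-1)}\,r_\rho(q,f),\qquad r_\rho=1+\M\rho .
\end{equation}
By Eq.~\eqref{eq:rules}, the functions $\phi_a\bar\phi_b$ with $a\neq b$ are orthonormal and have mean zero. This is the Self-Retaining Cancellation of Ref.~\cite{ACQST}. In particular, $\|\M A\|_{L^2}$ is the Frobenius norm of the off-diagonal part of $A$.

\subsection{Estimation Principle}

Let $N(n,\eps)$ be the least number of samples per setting with the following property. For every Hermitian $O$ with $\|O\|_2\le1$, some function of the data is within $\eps$ of $\Tr(\rho O)$ with probability at least $2/3$, for every state $\rho$. The function may depend on $O$ in any way.

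\medskip
\noindent\textbf{Theorem.} \textit{For $n\ge4$ and $0<\eps\le1/12$,}
\begin{equation} \label{eq:main}
c\,\eps^{-2}\min\{n,\eps^{-2/3}\}\;\le\;N(n,\eps)\;\le\;C\eps^{-8/3}\log^C(1/\eps).
\end{equation}
\textit{Multiplying the upper bound by $\log(2K/\gamma)$ suffices to estimate any $K$ such observables from the same data, with total failure probability at most $\gamma$.}
\medskip

The algorithm assigns a score to each outcome and averages the scores. Two properties of the probability equations control its variance. The first limits how strongly a state can favor a small set of outcomes.

\medskip
\noindent\textbf{Property I.} \textit{For every $n$, every state $\rho$ and $2\le p<3$, we have $\|r_\rho\|_{L^p}\le C(3-p)^{-1/2}$.}
\medskip

The second limits how strongly a matrix of small rank can concentrate its signal.

\medskip
\noindent\textbf{Property II.} \textit{Let $p=21/10$. For every $n$ and every matrix $A$ of rank at most $R$,}
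\begin{equation}
\|\M A\|_{L^p}\le C\log^4(2R)\,\|A\|_{p'} .
\end{equation}

Property I implies that a score with bounded $L^2$ norm and maximum $T$ has variance at most about $T^{2/3}$. Property II implies that $T\approx1/\eps$ is enough for bias $\eps$. The variance is then about $\eps^{-2/3}$, which explains the exponent $8/3$. Appendix~\ref{app:A} contains the tools common to both properties, and Appendices~\ref{app:B} and~\ref{app:C} prove them.

\section{Algorithm Procedure} \label{sec:algorithm}

\subsection{Construction of the Score}

Let $O_0$ be the off-diagonal part of $O$. Let $\mathcal G_T$ be the convex set of real functions $g(q,f)$ with $\|g\|_{L^2}\le2$ and $|g|\le T$. In the state $\rho$, the score $g-\E g$ has mean $\E[g\,\M\rho]$. Its bias is therefore at most
\begin{equation}
\mathrm{bias}(g)=\max_{A=A^\dagger,\ \|A\|_1\le1}\big\{\Tr(O_0A)-\E[g\,\M A]\big\}.
\end{equation}
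We show that
\begin{equation} \label{eq:score}
\min_{g\in\mathcal G_T}\mathrm{bias}(g)\le\eps\qquad\text{for }T=C\eps^{-1}\log^{90}(1/\eps).
\end{equation}
The duality used here is standard in the estimation of linear functionals~\cite{JN}. By the minimax theorem, it suffices to find a suitable $g$ for each fixed $A$.

Let $A_0$ be the off-diagonal part of $A$ and put $\theta=\|A_0\|_2$. Then $\|A_0\|_1\le2$ and $\Tr(O_0A)\le\theta$. If $\theta\le\eps$, take $g=0$.

Otherwise, let $A'$ be the spectral part of $A_0$ with eigenvalues of modulus above $\theta^2/32$. It has rank at most $64/\eps^2$, and $\|A_0-A'\|_2\le\theta/4$. For $p=21/10$, H\"older's inequality gives $\|A'\|_{p'}\le2^{1-2/p}\theta^{2/p}$. Property II thus yields
\begin{equation}
\E|\M A'|^p\le K_0\theta^2,\qquad K_0=C\log^9(1/\eps).
\end{equation}
Put $H=(16K_0)^{10}$. Let $v$ equal $\M A'$ where $|\M A'|\le H$, and zero elsewhere. Then $\|v\|_{L^2}\le\theta$ and $\|v-\M A'\|_{L^2}^2\le K_0\theta^2H^{2-p}=\theta^2/16$. Consequently $\|v-\M A\|_{L^2}\le\theta/2$, and $\E[v\,\M A]\ge\theta^2/2$. The function $g=2v/\theta$ belongs to $\mathcal G_T$ and satisfies $\E[g\,\M A]\ge\theta$. This proves Eq.~\eqref{eq:score}.

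\subsection{Observable Estimation Algorithm}

The bias is the operator norm of an affine function of $g$, so it can be minimized by semidefinite programming. The complete procedure is Algorithm~\ref{alg:estimate}.

\begin{algorithm}
\caption{Observable Estimation Algorithm}\label{alg:estimate}
\KwIn{Observable $O$, precision $\eps$, $N$ circuit outcomes, $N$ computational-basis outcomes}
\KwOut{Estimate of $\Tr(\rho O)$}
$T\gets$ the value in Eq.~\eqref{eq:score} for precision $\eps/3$\;
$g\gets$ a minimizer of $\mathrm{bias}(g)$ over $\mathcal G_T$\;
$x\gets$ average of $g(q,f)-\E g$ over the circuit outcomes $(q,f)$\;
$y\gets$ average of $O_{aa}$ over the computational-basis outcomes $a$\;
\Return $x+y$\;
\end{algorithm}

Apply H\"older's inequality and Property I with $p=3-1/\ln T$. The variance of one score is at most
\begin{equation}
\E[r_\rho g^2]\le\|r_\rho\|_{L^p}\|g^2\|_{L^{p'}}\le4\|r_\rho\|_{L^p}T^{2/p}\le CT^{2/3}\sqrt{\ln T}.
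\end{equation}
By Bernstein's inequality, $x$ is within $\eps/3$ of its mean with probability at least $1-\gamma/2K$ once
\begin{equation}
N\ge C\big(\eps^{-2}T^{2/3}\sqrt{\ln T}+\eps^{-1}T\big)\log(2K/\gamma).
\end{equation}
The same holds for $y$, because $|O_{aa}|\le1$. The bias is at most $\eps/3$, so a union bound proves the upper bounds in the Theorem.

\section{Optimality of the Algorithm} \label{sec:optimal}

\subsection{Signals Hidden on Rare Outcomes}

We construct a matrix whose signal lies almost entirely on outcomes that one pure state makes noisy. Let $j\ge1$ and $h=2^j$, and let $P$ be a nonzero polynomial with $PV_{2j-1}\subset V_n$.

Let $\mathcal E_1$ be the set of outcomes with $f(P^2m)=0$ for all $m\in V_{2j-1}$. On $\mathcal E_1$, the map $\kappa\mapsto\phi_{P\kappa}$ is a character of $V_j$, and this character is uniformly distributed as $q$ varies. Let $\mathcal E_0\subset\mathcal E_1$ be the set where it is trivial. Then
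\begin{equation}
\Pr(\mathcal E_1)=2h^{-2},\qquad \Pr(\mathcal E_0)=2h^{-3}.
\end{equation}
For the state $\ket\psi=h^{-1/2}\sum_{\kappa\in V_j}\ket{P\kappa}$, the density $r_\psi$ equals $h$ on $\mathcal E_0$ and vanishes on $\mathcal E_1\setminus\mathcal E_0$.

For each $\kappa\in V_j$ that divides $P$, define
\begin{equation} \label{eq:Delta}
\Delta_\kappa=\sum_{a\in(P/\kappa)V_{2j-1}}\ket{a+P\kappa}\bra a .
\end{equation}
The subspace in this sum contains $PV_j$. Hence $\Delta_\kappa$ is Hermitian with zero diagonal, $\bra\psi\Delta_\kappa\ket\psi=1$, and $\|\Delta_\kappa\|_1=\|\Delta_\kappa\|_2^2=h^2/2$. Different $\Delta_\kappa$ occupy different matrix entries. By Eq.~\eqref{eq:rules},
\begin{equation} \label{eq:MDelta}
\M\Delta_\kappa=\sum_{m\in V_{2j-1}}\chi(P\kappa,P^2m)=\frac{h^2}{2}\,\phi_{P\kappa}\one_{\mathcal E_1}.
\end{equation}

Now choose $P=\prod_{i=1}^{j-1}(t^{2^i}+t)$. Its degree is $h-2$, so it is admissible when $n\ge2h$. An irreducible polynomial of degree $e$ divides $P$ at least $\lfloor(j-1)/e\rfloor$ times, so \emph{every} nonzero $\kappa\in V_j$ divides $P$. The matrix $W=2h^{-3}\sum_{\kappa\ne0}\Delta_\kappa$ therefore satisfies
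\begin{equation} \label{eq:W}
\|W\|_1\le1,\qquad \|W\|_2\ge h^{-3/2},\qquad \M W=\one_{\mathcal E_0}-h^{-1}\one_{\mathcal E_1}.
\end{equation}

\subsection{Lower Bound for Arbitrary Post-Processing}

Let $h$ be the largest power of two not exceeding $\min\{n/2,(4\eps)^{-2/3}\}$. Then $h\ge2$ and $\theta=4\eps h^{3/2}\le1$. Consider
\begin{equation}
\rho_\pm=\frac13\Big(\ket\psi\!\bra\psi+\frac Id+\frac{|W|}{\|W\|_1}\pm\theta W\Big),\qquad O=\frac{W}{\|W\|_2}.
\end{equation}
Both $\rho_\pm$ are states, and their expectation values of $O$ differ by at least $8\eps/3$. They have the same diagonal, so the second setting cannot distinguish them.

In the first setting, $r_{\rho_-}\ge(1+h\one_{\mathcal E_0})/3$. The $\chi^2$ divergence of one sample is thus
\begin{equation}
\E\frac{(r_{\rho_+}-r_{\rho_-})^2}{r_{\rho_-}}\le\frac{4\theta^2}{3}\Big(\frac2{h^3}\cdot\frac1h+\frac2{h^2}\cdot\frac1{h^2}\Big)\le\frac{6\theta^2}{h^4}.
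\end{equation}
The relative entropy of $N$ samples is at most $N$ times this. A successful estimator distinguishes the two states with probability $2/3$, which by Pinsker's inequality requires relative entropy at least $2/9$. Hence $N\ge h/(432\eps^2)$, and the proof of the Theorem is complete.

\subsection{Comparison with Linear Inversion}

The frequency estimator in Appendix~A of Ref.~\cite{ACQST}, which is also the standard shadow estimator, uses the score $\M O$. Take the state $\psi$ and $O=W/\|W\|_2$. The true value is $\sqrt{2(h-1)}/h\ge h^{-1/2}$. By Eq.~\eqref{eq:W}, the observed score is zero unless the outcome lies in $\mathcal E_0$, which in this state has probability $2/h^2$. With $N\le h^2/4$ samples, all scores vanish with probability at least $1/2$. Choosing $\eps^{-2}/4\le h\le\eps^{-2}/2$ shows that more than $\eps^{-4}/64$ samples are needed when $n\ge\eps^{-2}$. Clipping the scores or taking a median of means does not help.

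The usual variance analysis is further still from the truth, because
\begin{equation} \label{eq:moment}
\max_{\rho,\ \|O\|_2\le1}\E[r_\rho(\M O)^2]=2^{\Theta(n/\log n)}.
\end{equation}
For the lower bound, let $P$ be a product of $\Omega(n/\log n)$ distinct irreducible polynomials with $3\deg P<n$, and put $j=\deg P+1$. Let $O$ be the normalized sum of $\Delta_\kappa$ over all divisors of $P$. By Eq.~\eqref{eq:MDelta}, the second moment in the state $\psi$ equals the number of divisors.

For the upper bound, take $\rho$ pure with amplitudes $\psi_b$. The second moment is the squared $L^2$ norm of
\begin{equation}
\sum_{b,\,a,\,k\ne0}\psi_b\,O_{a+k,a}\,\chi\big(b+k,\,k(a+b)\big).
\end{equation}
The coefficients of the functions $\chi(s,0)$ form the vector $O_0\psi$. For $m\ne0$, the coefficient of $\chi(s,m)$ has at most one term for each divisor $k$ of $m$. The Cauchy--Schwarz inequality and the divisor bound in $\mathbb F_2[t]$ now give Eq.~\eqref{eq:moment}.

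\section{Conclusion}

This study determines the dimension-independent sampling exponent of the cyclic Gate Matrix. For large $n$, predicting an observable of unit Frobenius norm takes $\eps^{-8/3}$ samples up to logarithms, compared with $\Omega(d)$ for the MUB solution and $\eps^{-2}$ for independent gates. Reducing the auxiliary system from $n(n+1)/2$ bits to $2n-1$ therefore costs a factor of about $\eps^{-2/3}$, and no post-processing removes this cost.

Some questions remain open. The bounds in Eq.~\eqref{eq:main} do not match when $n\ll\eps^{-2/3}$. The logarithmic factor has not been optimized, so the result describes scaling rather than practical sample counts. Finally, the semidefinite program has size polynomial in $d$, and faster constructions of the score would be useful.

\appendix

\section{} \label{app:A}

\subsection{Cells and Conditional Expectations}

A \emph{cell of level $j$} is a coset of $V_j$ in $V_n$. The cells form a binary tree, and the two cells $H_1,H_2$ of level $n-1$ are called \emph{halves}. For $0\le j\le n-1$, let $\F_j$ be the $\sigma$-algebra generated by $q_0,\dots,q_{j-1}$ and $f_0,\dots,f_{n+j-2}$. The conditional expectation $\E_j$ keeps $\chi(k,m)$ if $k\in V_j$ and $m\in V_{n+j-1}$, and annihilates it otherwise. Three rules follow from Eq.~\eqref{eq:rules}.

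\textbf{Rule 1.} If $a,a'$ lie in the same cell of level $j$, then $\phi_a\bar\phi_{a'}$ is $\F_j$-measurable. Otherwise $\E_j[\phi_a\bar\phi_{a'}]=0$.

\textbf{Rule 2.} Let $a,a'$ lie in one half and $b,b'$ in the other. Then $\E_j[\phi_a\bar\phi_{a'}\phi_{b'}\bar\phi_b]=0$ unless $a+a'\in V_j$ and $b+b'\in V_j$.

Indeed, with $k=a+a'$ and $y=k+b+b'$, the product equals $\chi(y,\,k(a+b)+y(k+b))$. It survives only if $y\in V_j$ and $k(a+b)\in V_{n+j-1}$. Since $\deg(a+b)=n-1$, this forces $k\in V_j$.

\textbf{Rule 3.} Fix a half and $j\le n-2$. Put $s_j=(-1)^{q_j+a_{n-1}f_{n+j-1}}$, which is the same for all $a$ in that half. Then $s_j\phi_{a+t^j}\bar\phi_a$ is $\F_j$-measurable for every such $a$. The sign $s_j$ is uniform, $\F_{j+1}$-measurable, and independent of $\F_j$.

This follows from $\phi_{a+t^j}\bar\phi_a=\mathrm i^{f_{2j}}(-1)^{q_j+f(t^ja)}$.

\subsection{Reduction to Two Halves}

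The following reduction is a Schatten-norm version of Section~2 of Ref.~\cite{DFGGL}. Fix $n_0$, $R$ and $2\le p\le3$. Let $B(p,R)$ be the best constant in $\|\M A\|_{L^p}\le B\|A\|_{p'}$ over $n\le n_0$ and matrices of rank at most $R$ supported on $H_2\times H_1$. Taking adjoints gives the same constant for $H_1\times H_2$. We claim that every matrix of rank at most $R$ on $n\le n_0$ qubits satisfies
\begin{equation} \label{eq:reduction}
\|\M A\|_{L^p}\le4B(p,R)\,\|A\|_{p'} .
\end{equation}

We use the inequalities of Ball, Carlen and Lieb~\cite{BCL} in the following form. If $\|X+Y\|_s=\|X-Y\|_s$, then $\|X+Y\|_s^2\ge\|X\|_s^2+(s-1)\|Y\|_s^2$ for $1\le s\le2$, and the reverse holds for $s\ge2$. They apply both to Schatten norms and to $L^s$ norms.

Let $A_j$ keep the entries with $\deg(a+b)=j$, and let $A_{<j}$ keep those with $a+b\in V_j$. Conjugation by the Pauli $Z$ on qubit $j$ fixes $A_{<j}$ and negates $A_j$. Flipping $q_j$ has the same effect on $\M A_{<j}$ and $\M A_j$. Iterating the two inequalities gives
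\begin{equation} \label{eq:BCL}
\|\M A\|_{L^p}^2\le(p-1)\sum_j\|\M A_j\|_{L^p}^2,\qquad \sum_j\|A_j\|_{p'}^2\le(p-1)\|A\|_{p'}^2 .
\end{equation}

The matrix $A_j$ is a direct sum of blocks $A_\tau$ over the cells $\tau=z+V_{j+1}$. The function $\M A_\tau$ lies in the span of
\begin{equation}
\Xi_\tau=\{\chi(k,kz+m):\ \deg k=j,\ m\in V_{2j+1}\}.
\end{equation}
These sets are disjoint for different $\tau$, because $k(z+z')\in V_{2j+1}$ forces $z+z'\in V_{j+1}$. Each is a coset of a subgroup under the multiplication in Eq.~\eqref{eq:rules}. The orthogonal projection onto the span of a subgroup is a conditional expectation, so the projection $\Pi_\tau$ onto the span of $\Xi_\tau$ is a contraction on $L^\infty$. Thus $(g_\tau)\mapsto\sum_\tau\Pi_\tau g_\tau$ is a contraction from $\ell^2(L^2)$ to $L^2$ and from $\ell^1(L^\infty)$ to $L^\infty$. By Riesz--Thorin interpolation,
\begin{equation}
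\|\M A_j\|_{L^p}^{p'}\le\sum_\tau\|\M A_\tau\|_{L^p}^{p'} .
\end{equation}

Finally, $\phi_{z+a}\bar\phi_z=(-1)^{f(za)}\phi_a$ for $a\in V_{j+1}$, and the sign can be absorbed into $q$. These functions therefore have the joint distribution of the phases of the $(j+1)$-qubit circuit. As $A_\tau$ consists of two off-diagonal blocks of rank at most $R$, we get $\|\M A_\tau\|_{L^p}\le2B(p,R)\|A_\tau\|_{p'}$. Summing over $\tau$ and using Eq.~\eqref{eq:BCL} proves Eq.~\eqref{eq:reduction}.

\section{} \label{app:B}

This appendix proves Property I. It adapts the stopping argument of Refs.~\cite{DFGGL,LY} to characteristic two, with a deterministic grouping in place of wave-packet pruning.

Let $(w_a)$ be scalars with $\sum_{a\in H_i}|w_a|^2=1$ for $i=1,2$. For a set $G$, write $u_G=\sum_{a\in G}w_a\phi_a$, and call $\mu(G)=\sum_{a\in G}|w_a|^2$ its \emph{mass}. Put $u_i=u_{H_i}$. We first show that
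\begin{equation} \label{eq:min}
\Pr\big(\min_i|u_i|^2>T\big)\le CT^{-3}\qquad(T\ge48).
\end{equation}

Set $\eta=48/T$ and divide each half into groups in stages $j=0,\dots,n-1$. At stage $j$, whenever the unassigned points of a level-$j$ cell have mass above $\eta$, they become a group. The points left at the end form a last group. Each half has at most $2/\eta$ groups, and each group is a single point or has mass at most $2\eta$.

Let $S=\sum_G|u_G|^2$, summed over the groups of both halves. By orthonormality, $S$ has mean $2$ and variance at most $4\eta$. By Rule 1,
\begin{equation}
S_j:=\E_jS=\sum_G\ \sum_{\tau\text{ of level }j}|u_{G\cap\tau}|^2 .
\end{equation}
Hence $S_0=2$, $S_{j+1}\le2S_j$ and $S_{n-1}=S$. Let $\nu$ be the first $j$ with $S_j>3$. By Doob's inequality, $\nu$ exists with probability at most $4\eta$. If it does not exist, then $|u_i|^2\le6/\eta<T$ by the Cauchy--Schwarz inequality.

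Suppose $\nu=j$, so that $S_j\le6$. The groups formed before stage $j$ contribute at most $\sqrt{12/\eta}=\sqrt T/2$ to $|u_i|$. The rest of $u_i$ is $U_i=\sum_{\tau\subset H_i}v_\tau$, where $v_\tau$ is the sum over the points of the level-$j$ cell $\tau$ that are unassigned before stage $j$. These points all end up in one group, so $\sum_\tau|v_\tau|^2\le S_j$. Rules 1 and 2 give
\begin{equation}
\E_j|U_1U_2|^2=\sum_{\tau\subset H_1}|v_\tau|^2\sum_{\tau'\subset H_2}|v_{\tau'}|^2\le9 .
\end{equation}
The event in Eq.~\eqref{eq:min} requires $|U_1U_2|^2>T^2/16$. Its probability is therefore at most $4\eta\cdot144/T^2$, as claimed.

Let $K_p$ be the supremum of $\|r_\rho\|_{L^p}$ over pure states on at most $n_0$ qubits, which is finite. Equation~\eqref{eq:min} gives $\|\min_i|u_i|^2\|_{L^p}\le C(3-p)^{-1/2}$, while $\|\max_i|u_i|^2\|_{L^p}\le2K_p$. Thus
\begin{equation}
B(p,1)^2=\sup\|u_1\bar u_2\|_{L^p}^2\le C(3-p)^{-1/2}K_p .
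\end{equation}
By Eq.~\eqref{eq:reduction}, $K_p\le1+4B(p,1)$. Together these give $K_p\le C(3-p)^{-1/2}$, independently of $n_0$. Mixed states follow by convexity.

\section{} \label{app:C}

This appendix proves Property II. The main case is a partial isometry $A$ of rank $R$ supported on $H_2\times H_1$. We may assume $n\ge2$, since otherwise $|\M A|=1$. Write $A_{ba}=w_a^\dagger w_b$, with $w_a\in\mathbb C^R$ and $\sum_{a\in H_i}w_aw_a^\dagger=I$ for $i=1,2$. Define the vectors $u_G$ and the masses $\mu(G)$ as in Appendix~\ref{app:B}. Then $\M A=u_{H_1}^\dagger u_{H_2}$. Each half has mass $R$, each point has mass at most $1$, and $\sum_{a,b\in H_i}|w_a^\dagger w_b|^2=R$.

Fix $\Lambda\ge2$, and put $\eta=\Lambda^{-3}$ and $L=\log(2R\Lambda)$. We will prove
\begin{equation} \label{eq:tail}
\Pr\big(|\M A|>CL^3R\Lambda^5\big)\le\frac{CL}{R\Lambda^{11}} .
\end{equation}
The plan is to split $\M A$ into a part that is small in $L^2$ and a part that is rarely large. The first two subsections are carried out separately in each half.

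\subsection{Pieces and Chains}

Call a cell \emph{heavy} if its mass exceeds $\eta$. The \emph{pieces} of a half are its maximal non-heavy cells and its heavy single points. They partition the half, and their levels are at most $n-2$. A \emph{chain} is a family of pieces of the form $z+t^j+V_j$, where $z$ is a fixed point of the half and $j$ runs through an interval.

The pieces can be divided into $J\le5R/\eta$ chains, each of mass at most $2$. To see this, note that the heavy cells form a tree with fewer than $R/\eta$ leaves. The cells with exactly one heavy child form at most $2R/\eta$ paths, and the non-heavy children along each path form a chain. Every other piece is a leaf or a child of a leaf. There are at most $2R/\eta$ of these, and each is a chain by itself. Cutting the chains to mass at most $2$ adds at most $R$ more.

Let $z_\alpha$ be the point of chain $\alpha$. Define an $R\times J$ matrix $Y_j$ whose column $\alpha$ is $u_\sigma\bar\phi_{z_\alpha}$ if that chain has a piece $\sigma$ of level $j$, and zero otherwise. By Rules 1 and 3, $s_jY_j$ is $\F_j$-measurable. So are
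\begin{equation}
S_j=\sum_{i\le j}Y_iY_i^\dagger,\qquad \Gamma_j=\sum_{i\le j}Y_i^\dagger Y_i .
\end{equation}
Denote the full sums by $S=\sum_\sigma u_\sigma u_\sigma^\dagger$ and $\Gamma$. Expanding in the orthonormal functions $\phi_a\bar\phi_b$ gives
\begin{equation} \label{eq:SGamma}
\E\|S-I\|_2^2\le\eta R,\qquad \E\Tr S^2\le2R,\qquad \E\Tr\Gamma^2\le\sum_\alpha\mu(\alpha)^2+\sum_{a,b}|w_a^\dagger w_b|^2\le3R .
\end{equation}

\subsection{Damping}

Define
\begin{equation}
\hat Y_j=(I+S_j/\Lambda)^{-1}\,Y_j\,(I+\Gamma_j/\Lambda)^{-1}.
\end{equation}
For positive definite $X,X'$ we have $X^{-1}(X-X')X^{-1}\le X'^{-1}-X^{-1}$, since the difference is $(X'^{-1}-X^{-1})X'(X'^{-1}-X^{-1})$. Apply this with $X=I+S_j/\Lambda$ and $X'=I+S_{j-1}/\Lambda$. Telescoping gives $\sum_j\hat Y_j\hat Y_j^\dagger\le\Lambda I$, and in the same way $\sum_j\hat Y_j^\dagger\hat Y_j\le\Lambda I$.

Let $\tilde Y_j$ be $\hat Y_j$ with the columns of chains having no piece of level $j$ set to zero. Then
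\begin{equation} \label{eq:square}
\sum_j\tilde Y_j\tilde Y_j^\dagger\le\Lambda I,\qquad \sum_j\tilde Y_j^\dagger\tilde Y_j\le C\Lambda L^2 I.
\end{equation}
The first bound is immediate. For the second, stack the $\hat Y_j$ vertically into a matrix of operator norm at most $\sqrt\Lambda$. In each column we keep an interval of block rows, so the mask is a difference of two masks that keep initial intervals. After sorting the columns, such a mask is a staircase. It splits into one rectangle and two staircases with half as many columns, and those two share no row or column. By induction it increases the operator norm by a factor of at most $1+\lceil\log_2J\rceil$.

For the piece $\sigma$ of level $j$ in chain $\alpha$, let $v_\sigma$ be $\phi_{z_\alpha}$ times column $\alpha$ of $\tilde Y_j$, and put $e_\sigma=u_\sigma-v_\sigma$. By Rules 1 and 3,
\begin{equation} \label{eq:adapted}
e_\sigma\bar\phi_a\ \text{ is $\F_j$-measurable for every }a\in\sigma .
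\end{equation}

Let $S^e=\sum_\sigma e_\sigma e_\sigma^\dagger$. Using $(x/(\Lambda+x))^2\le x/\Lambda$, $S_j\le S$ and $\Gamma_j\le\Gamma$, we find
\begin{equation}
\|Y_j-\tilde Y_j\|_2^2\le\|Y_j-\hat Y_j\|_2^2\le\frac2\Lambda\Tr(SY_jY_j^\dagger)+\frac2\Lambda\Tr(\Gamma Y_j^\dagger Y_j).
\end{equation}
Also $S^e\le2S+2\tilde S$, where $\tilde S=\sum_j\tilde Y_j\tilde Y_j^\dagger$ satisfies $\tilde S\le\Lambda I$ and $\Tr\tilde S\le\Tr S$. With Eq.~\eqref{eq:SGamma}, this gives
\begin{equation} \label{eq:Se}
\E\Tr S^e\le10R/\Lambda,\qquad \E\|S^e\|_2^2\le16\Lambda R .
\end{equation}

\subsection{Classification of Pairs}

Divide the levels greedily into $O(R/\eta)$ consecutive intervals, called \emph{epochs}. Each epoch is either a single level or carries pieces of total mass at most $\eta$, counting both halves. Now $\M A=\sum u_\sigma^\dagger u_{\sigma'}$, summed over pieces $\sigma\subset H_1$ and $\sigma'\subset H_2$. The pairs fall into three classes:
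\begin{enumerate}
\item Both pieces lie in the same epoch, and this epoch has several levels.
\item The epoch of $\sigma$ precedes that of $\sigma'$, or both lie in the same single-level epoch.
\item The epoch of $\sigma'$ precedes that of $\sigma$.
\end{enumerate}
By orthonormality, the first class contributes a function with squared $L^2$ norm at most $\eta R$. The third class is handled like the second, with the halves exchanged. In the second class the level of $\sigma$ is at most that of $\sigma'$, and we split the contribution as $F+G$, where
\begin{equation}
F=\sum e_\sigma^\dagger u_{\sigma'},\qquad G=\sum v_\sigma^\dagger u_{\sigma'} .
\end{equation}

The terms of $F$ are mutually orthogonal. Take two pairs $(\sigma,\sigma')$ and $(\tau,\tau')$, and suppose that the level $j$ of $\tau$ is at least that of $\sigma$. Use Eq.~\eqref{eq:adapted} for $e_\sigma$ and $e_\tau$, and expand $u_{\sigma'}$ and $u_{\tau'}$ in the functions $\phi_b$. By Rule 2, the inner product vanishes unless some level-$j$ cell meets both $\sigma$ and $\tau$, and another meets both $\sigma'$ and $\tau'$. Since $\tau$ and $\tau'$ are unions of level-$j$ cells, this forces the two pairs to coincide.

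Write $S'$ for the matrix $S$ of the half $H_2$. Equations~\eqref{eq:SGamma} and~\eqref{eq:Se} now give
\begin{equation} \label{eq:F}
\E|F|^2\le\E\Tr(S^eS')\le\E\Tr S^e+\big(\E\|S^e\|_2^2\;\E\|S'-I\|_2^2\big)^{1/2}\le14R/\Lambda .
\end{equation}

\subsection{The Damped Part}

We use the Rademacher--Menshov splitting. Number the epochs in binary, and classify two distinct epochs by the highest bit in which they differ. Treat equal epochs as one more family. This writes $G$ as a sum of $O(L)$ expressions $\sum_\omega v_\omega^\dagger u'_\omega$. Here $v_\omega$ is the sum of $v_\sigma$ over a set of levels $\mathcal I_\omega$, and $u'_\omega$ is the sum of $u_{\sigma'}$ over a set of levels $\mathcal I'_\omega$. Within one expression, the $\mathcal I_\omega$ are disjoint, and so are the $\mathcal I'_\omega$.

By orthonormality, $\sum_\omega|u'_\omega|^2$ has mean at most $R$ and variance at most $R$. Hence it is at most $2R\Lambda^6$, except with probability $R^{-1}\Lambda^{-12}$.

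Let $Z$ be the vertical stack of the matrices $\sum_{j\in\mathcal I_\omega}\tilde Y_j$. Applying $Z$ to the vector $(\phi_{z_\alpha})_\alpha$ gives $(v_\omega)_\omega$, so $\sum_\omega|v_\omega|^2\le J\|Z\|_\infty^2$. By Rule 3, $Z$ is a matrix martingale with increments $s_jX_j$, where $X_j$ is $\F_j$-measurable. By Eq.~\eqref{eq:square}, both $\sum_jX_jX_j^\dagger$ and $\sum_jX_j^\dagger X_j$ have operator norm at most $\varsigma^2=C\Lambda L^2$.

The matrix Freedman inequality~\cite[Corollary 1.3]{Tropp} applies to a $d_1\times d_2$ martingale whose increments have norm at most $\varsigma$ and whose two predictable quadratic variations have norm at most $\varsigma^2$. It states that
\begin{equation}
\Pr(\|Z\|_\infty\ge x)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\varsigma^2+\varsigma x/3}\Big).
\end{equation}
Here $d_1+d_2\le CR^2\Lambda^3$. Taking $x=C\varsigma L$ shows that $\sum_\omega|v_\omega|^2\le CR\Lambda^4L^4$, except with probability $R^{-1}\Lambda^{-12}$.

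By the Cauchy--Schwarz inequality, $|G|\le CL^3R\Lambda^5$ except with probability $CLR^{-1}\Lambda^{-12}$. By Eq.~\eqref{eq:F} and Chebyshev's inequality, $|F|\le R\Lambda^5$ except with probability $14R^{-1}\Lambda^{-11}$. The same bound holds for the first class of pairs. This proves Eq.~\eqref{eq:tail}.

\subsection{Completion of the Proof}

Let $p=21/10$, so that $5p<11$. Apply Eq.~\eqref{eq:tail} with $\Lambda=2,4,8,\dots$, and use $\E|\M A|^2=R$ below the first threshold. Summing over these ranges gives
\begin{equation}
\E|\M A|^p\le C\log^{3p+1}(2R)\,R^{p-1}.
\end{equation}

A general matrix on $H_2\times H_1$ with singular values $\lambda_1\ge\dots\ge\lambda_R\ge\lambda_{R+1}=0$ equals $\sum_i(\lambda_i-\lambda_{i+1})A_{(i)}$, where $A_{(i)}$ is a partial isometry of rank $i$. Summation by parts and H\"older's inequality give
\begin{equation}
\sum_i(\lambda_i-\lambda_{i+1})\,i^{1/p'}\le\sum_i\lambda_i\,i^{-1/p}\le(1+\ln R)^{1/p}\|A\|_{p'} .
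\end{equation}
Hence $B(p,R)\le C\log^{3+2/p}(2R)\le C\log^4(2R)$, independently of $n_0$. Property II follows from Eq.~\eqref{eq:reduction}.

\end{document}
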